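# Sharp Asymptotic Optimality of Aggregated Representation Learning under Quasi-Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PEARL method of Li, Gong and Zhang (2025) averages predictors built on different representations, with weights chosen by cross-validation. Its optimality theorem requires a Lipschitz surrogate whose excess risk is assumed to control that of the true loss. We add a correction step to the weights and prove asymptotic optimality directly for nonnegative quasi-convex losses. These include convex losses, bounded robust losses, and misclassification with any number of classes. For a bounded loss, stable refitting and a fixed number of folds, the condition is $n\xi_n/d\to\infty$, where $\xi_n$ is the oracle risk and $d$ is the dimension of the candidate pool. No method succeeds in general under a weaker condition, and we also find the exact threshold under a $q$-th moment bound. On a validation sample of size $m$, the corrected weights attain the minimax excess risk $\sqrt{\xi d/m}+d/m$, with no logarithmic factor. In particular, halfspaces can be learned properly at the optimal agnostic rate for every value of the oracle risk.

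*Running title*: Corrected PEARL

## 1 Introduction

Different encoders retain different information about an input, so it is natural to combine the predictors built on them. Li, Gong and Zhang (2025), hereafter LGZ, do this by model averaging. Their main theorem states that the risk at the cross-validated weights, divided by the smallest risk over the simplex, tends to one in probability.

That theorem assumes a Lipschitz surrogate loss, and assumes that a small surrogate excess risk forces a small true excess risk. The second requirement can fail for misclassification over a restricted class of predictors (Ben-David et al., 2012). The theorem gives no rate and does not quantify how many candidates may be combined.

Cross-validated averaging is also studied by van der Laan et al. (2007) and Zhang and Liu (2023). The general-loss theories of Yu, Zhang and Liang (2025) and Yu, Li and Zhang (2026) impose Lipschitz-type conditions on the loss, which exclude misclassification.

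For misclassification, the strongest results come from learning theory. With dimension $d$, sample size $m$ and oracle risk $\xi$, uniform convergence gives an excess risk with leading term $\sqrt{\xi d\log(1/\xi)/m}$. The logarithm is unavoidable in uniform convergence for halfspaces (Kontorovich and Larsen, 2026). For some classes it is unavoidable for every *proper* rule, meaning one that returns a member of the class (Hanneke et al., 2024). Mathiasen et al. (2026) remove it for binary classification by allowing the output to leave the class. Model averaging must return a weight vector, so it needs a proper rule.

In this paper, we correct the cross-validated weights by moving them to a canonical point of a random convex set. We establish three results.

1. The corrected weights satisfy the conclusion of the LGZ theorem for quasi-convex losses, with no surrogate condition, no continuity of the loss, and a growing candidate pool (Theorem 1).
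2. A finite-sample oracle inequality holds with remainder of order $\sqrt{\xi d/m}+d/m$, for every distribution and every bounded quasi-convex loss (Theorem 2). We know of no earlier proper rule with this guarantee, even for binary halfspaces.
3. The rate and the condition for asymptotic optimality are sharp, and quasi-convexity cannot be omitted (Theorem 3).

The closest methods are scenario optimization (Calafiore and Campi, 2005) and sample compression. Bousquet et al. (2020) prove the optimal proper rate for halfspaces when $\xi=0$. Daniely and Shalev-Shwartz (2014) obtain multiclass bounds that are free of the number of classes but contain logarithmic factors. Campi and Garatti (2011) allow $v$ constraints to be discarded, at the cost of a factor of order $\sqrt{\log(v/d)}$ when $v\gg d$. A bound of that form would suffice for the limit in Theorem 1, but not for the rate in Theorem 2. The new ingredient is Lemma 3: subsampling constraints gives only a one-sided approximation, but near the optimum this approximation becomes two-sided, which permits chaining.

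Section 2 describes the method and Section 3 states the results. Section 4 gives examples, and Section 5 summarizes. The proofs are in Appendix A.

## 2 Method

### 2.1 Representations and Downstream Predictors

Let $(x_i,y_i)$, $1\le i\le n$, and $(x_{\rm new},y_{\rm new})$ be i.i.d. The representations are learned from independent unlabeled data. They give $J\ge2$ candidate predictors $\widehat h_1,\dots,\widehat h_J$, each an encoder followed by a downstream model fitted on the labeled sample. Predictions lie in a convex subset of a Euclidean space of any dimension. Let
$$\mathcal W=\Big\{\mathbf w\in[0,1]^J:\sum_jw_j=1\Big\},\qquad \widehat h_{\mathbf w}=\sum_jw_j\widehat h_j .$$

Split the sample into folds $S_1,\dots,S_K$ of size $m=n/K$. Let $\mathcal T_k$ consist of the unlabeled data, the observations outside $S_k$, and the randomness used to train on them. Let $\widetilde h_j^{(-k)}$ be the candidates fitted on $\mathcal T_k$. If the candidates do not use the labeled sample, one may take $K=1$.

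Let $d\ge1$ be a nonrandom integer such that the function $\sum_jw_j\widetilde h_j^{(-k)}$ depends on $\mathbf w\in\mathcal W$ only through $\Gamma_k\mathbf w$, where $\Gamma_k:\mathbb R^J\to\mathbb R^d$ is a linear map computed from $\mathcal T_k$. One can always take $d=J-1$ by dropping a coordinate. Often $d$ is much smaller. For linear predictors on all $J=2^p-1$ subsets of $p$ representation columns, $\Gamma_k\mathbf w$ is the averaged coefficient vector and $d=p$.

### 2.2 Weight Choice Criterion

For a loss $L$ and $i\in S_k$, put
$$\ell_i(\mathbf w)=L\Big(y_i,\sum_jw_j\widetilde h_j^{(-k)}(x_i)\Big),\qquad \mathrm{CV}(\mathbf w)=\frac1n\sum_{i=1}^n\ell_i(\mathbf w).$$
This is the LGZ criterion with the surrogate equal to $L$. We use its minimizer as a pilot.

The correction assigns to each nonempty bounded convex set $Q\subset\mathbb R^d$ a nonempty subset $\mathsf A(Q)$, called its *core*. We use one of two rules.

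* If $L(y,\cdot)$ is lower semicontinuous for every $y$, all sets that occur are compact. Then $\mathsf A(Q)$ consists of the point of $Q$ with smallest Euclidean norm.
* Otherwise, $\mathsf A(Q)$ is the largest open ball of the affine hull of $Q$ that is contained in $Q$. Ties are broken by the smallest norm of the center. If $Q$ is a point, $\mathsf A(Q)=Q$.

**Algorithm 1 (corrected cross-validation weights).** The input is a level $B>0$.

1. Compute a pilot $\widetilde{\mathbf w}\in\mathcal W$ by minimizing $\mathrm{CV}$, exactly or approximately.
2. Draw i.i.d. variables $U_i$, uniform on $(0,1)$ and independent of the data, the fits and the pilot.
3. For each fold, let $I_k=\{i\in S_k:\ell_i(\widetilde{\mathbf w})\le BU_i\}$ and
$$Q^{(k)}=\{\Gamma_k\mathbf w:\ \mathbf w\in\mathcal W,\ \ell_i(\mathbf w)\le BU_i\text{ for all }i\in I_k\}.$$
4. Choose $\widehat{\mathbf w}_k\in\mathcal W$ with $\Gamma_k\widehat{\mathbf w}_k\in\mathsf A(Q^{(k)})$.
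5. Output $\widehat{\mathbf w}=\widehat{\mathbf w}_\kappa$, where $\kappa$ is an independent uniform fold index. If $L(y,\cdot)$ is convex, one may instead output $K^{-1}\sum_k\widehat{\mathbf w}_k$.

The set $Q^{(k)}$ contains $\Gamma_k\widetilde{\mathbf w}$ and is convex under Assumption 1 below. The final prediction is $\widehat h_{\widehat{\mathbf w}}(x_{\rm new})$.

For a continuous convex loss, Steps 1 and 4 are convex programs. For misclassification with $B=1$, the $U_i$ have no effect. The correction then selects a central weight among those that classify correctly every validation point that the pilot does.

## 3 Theoretical Results

As in LGZ, let
$$R_L(\mathbf w)=\mathbb E\,L\big(y_{\rm new},\widehat h_{\mathbf w}(x_{\rm new})\big),\qquad \xi_n=\inf_{\mathbf w\in\mathcal W}R_L(\mathbf w),$$
and let $R_L(\widehat{\mathbf w})$ be this function evaluated at $\widehat{\mathbf w}$. In asymptotic statements, $R_L$ is finite and $\xi_n>0$. The distribution and $J,d,K,B$ may depend on $n$.

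For $i\in S_k$, define
$$R_k(\mathbf w)=\mathbb E\{\ell_i(\mathbf w)\mid\mathcal T_k\},\qquad R_k^B(\mathbf w)=\mathbb E\{\ell_i(\mathbf w)\wedge B\mid\mathcal T_k\},\qquad \xi_k^B=\inf_{\mathcal W}R_k^B .$$
Let $\widehat R_k$ and $\widehat R_k^B$ be the corresponding averages over $S_k$. Throughout, $C$ denotes an absolute constant that may change between occurrences. All random quantities are assumed measurable.

**Assumption 1.** The loss is nonnegative and quasi-convex: $\{u:L(y,u)\le t\}$ is convex for all $y$ and $t$.

This covers the squared, check, hinge, logistic and cross-entropy losses. It covers every nondecreasing function of $\|y-u\|$, such as Tukey's biweight, and every monotone margin loss, such as the $\psi$-loss. It also covers multiclass misclassification by the largest score, with ties counted as errors or broken in a fixed order.

**Assumption 2.** $\max_k\sup_{\mathbf w}|R_k(\mathbf w)/R_L(\mathbf w)-1|=o_p(1)$.

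This says that the fold fits have approximately the risk that we want to minimize. It does not require the fitted functions to converge, and it holds trivially for nonrandom candidates. Section 4.1 derives it from the convergence assumption of LGZ.

**Assumption 3.** $BKd/n=o(\xi_n)$ and $\max_k\sup_{\mathbf w}\{R_k(\mathbf w)-R_k^B(\mathbf w)\}=o_p(\xi_n)$.

For a loss bounded by one, take $B=1$. Assumption 3 then reduces to $Kd/(n\xi_n)\to0$.

### 3.1 Asymptotic Optimality

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $\mathrm{CV}(\widetilde{\mathbf w})\le\inf_{\mathcal W}\mathrm{CV}+o_p(\xi_n)$. Then*
$$\frac{R_L(\widehat{\mathbf w})}{\inf_{\mathbf w\in\mathcal W}R_L(\mathbf w)}\xrightarrow{p}1 .$$
*Moreover, suppose that $\max_k\sup_{\mathbf w}\mathbb E\{\ell_i(\mathbf w)^q\mid\mathcal T_k\}=O_p(1)$ for some $1<q<\infty$, where $i\in S_k$, or that $L\le1$ and $q=\infty$. Then Assumption 3 holds with $B=(m/d)^{1/q}$ whenever*
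$$(Kd/n)^{1-1/q}=o(\xi_n).\tag{1}$$

For fixed $K$, the condition is $d=o(n\xi_n)$ for bounded losses and $d=o(n\xi_n^2)$ under a second moment bound. If $\xi_n$ stays away from zero, any $d=o(n)$ is allowed.

### 3.2 Finite-Sample Optimality

The next result needs neither Assumption 2 nor Assumption 3.

**Theorem 2.** *Suppose that Assumption 1 holds. Fix $k$ and $0<\delta<1$, and put $\epsilon=B\{d+\log(1/\delta)\}/m$. Apply Steps 2–4 to any pilot, which may depend on all the data. With probability at least $1-\delta$,*
$$R_k^B(\widehat{\mathbf w}_k)-\xi_k^B\le3\{\widehat R_k^B(\widetilde{\mathbf w})-\xi_k^B\}+C\Big(\sqrt{\xi_k^B\epsilon}+\epsilon\Big).\tag{2}$$
*If the pilot minimizes $\widehat R_k^B$ to within $B/m$, then with probability at least $1-\delta$,*
$$R_k^B(\widehat{\mathbf w}_k)\le\xi_k^B+C\Big(\sqrt{\xi_k^B\epsilon}+\epsilon\Big).\tag{3}$$

When $L\le B$, these are bounds on the true risk of the fold predictor. The constant does not depend on the loss or on the number of classes.

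Arbitrary pools with $J$ much larger than $n$ can be handled against a sparse benchmark.

**Corollary 1.** *Restrict the pilot and all infima to weights with at most $s$ nonzero entries. Perform the correction inside a face of $\mathcal W$ with $s$ vertices that contains the pilot, using those $s$ coordinates as $\Gamma_k\mathbf w$. Then Theorems 1 and 2 hold with $d$ replaced by $s\log(eJ/s)$.*

### 3.3 Sharpness

**Theorem 3.**

*(a) Let $L(y,u)=|y|\mathbf 1\{yu\le0\}$, $1<q\le\infty$, $0<\xi\le1$ and $p=\xi^{q/(q-1)}$, with $p=\xi$ if $q=\infty$. There are $d+1$ nonrandom candidates with the following property. For every weighting rule, some distribution satisfies $\sup_{\mathbf w}\|L(y,\widehat h_{\mathbf w}(x))\|_{q}\le1$, $\xi_n\in[3\xi/8,\xi/2]$ and*
$$\mathbb P\bigg\{\frac{R_L(\widehat{\mathbf w})}{\xi_n}\ge1+\frac1{16}\min\Big(1,\sqrt{\frac d{np}}\Big)\bigg\}\ge\frac17 .$$
*For $q=\infty$ the labels are $\pm1$. For every rule there is also a distribution with labels $\pm1$, $\xi_n=0$ and $\mathbb ER_L(\widehat{\mathbf w})\ge\frac14\min\{1,d/(2n)\}$.*

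*(b) There are a $\{0,1\}$-valued loss that is not quasi-convex and a sequence of families of problems, with two nonrandom candidates and $n\xi_n\to\infty$, such that every rule has $R_L(\widehat{\mathbf w})=2\xi_n$ with probability at least $1/2$ on some member of each family.*

For bounded $K$, part (a) shows that (1) is necessary as well as sufficient for a guarantee over the class of problems in Theorem 1. It also shows that both terms in (3) are needed at fixed confidence. Its proof is the classical hypercube argument (see Devroye and Lugosi, 1995). Part (b) adapts the obstruction to proper learning of Hanneke et al. (2024).

These are worst-case statements over losses. Particular losses, such as bounded squared error, allow a better dependence on $J$ (Lecué, 2013).

## 4 Examples

### 4.1 Convergent Candidates

Fix $J$, $K$ and the distribution. Suppose, as in Assumption 5 of LGZ, that the full and fold fits converge in $L_2$ to nonrandom limits $h_j^*$ at rate $\alpha\to0$. Let $R^*(\mathbf w)$ be the risk of $h^*_{\mathbf w}=\sum_jw_jh_j^*$, and suppose that $\inf R^*>0$.

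First let $L$ satisfy Assumption 1 and the conditions that LGZ place on the surrogate in their Assumptions 3 and 4. These are bounded variance at the limits and a square-integrable Lipschitz coefficient. Quasi-convexity gives the square-integrable envelope $\max_jL(y,h_j^*(x))$. By Cauchy–Schwarz, uniformly in $\mathbf w$,
$$|R_k-R^*|=O_p(\alpha),\qquad |R_L-R^*|=O(\alpha),\qquad R_k-R_k^B\le O(1/B)+O_p(\alpha).$$
Thus Assumptions 2 and 3 hold with $B=\sqrt n$.

For binary misclassification, suppose instead that $\mathbb P\{|h^*_{\mathbf w}(x)|\le r\}\le cr$ for all $\mathbf w$ and $r$. A perturbation of $L_2$ size $\alpha$ changes the loss with probability at most $cr+\alpha^2/r^2$. Taking $r=\alpha^{2/3}$ verifies Assumption 2. No relation to a surrogate risk is needed.

### 4.2 Linear Classifiers

For $x\in\mathbb R^p$, take the coordinate functions, the constant one, and their negatives as candidates. The signs of their convex combinations give all affine halfspace classifiers. With $K=B=1$ and $d=p+1$, inequality (3) shows that a particular empirical risk minimizer has excess risk at most
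$$C\sqrt{\frac{\xi_n\{p+\log(1/\delta)\}}n}+C\,\frac{p+\log(1/\delta)}n .$$
This is the order attained by Mathiasen et al. (2026), here by a single halfspace. The same argument applies to multiclass rules $\arg\max_c\langle\theta,\Psi(x,c)\rangle$ with $\theta\in\mathbb R^p$ and any feature map $\Psi$, however many classes there are.

### 4.3 An Uncorrected Minimizer Can Fail

This example is in the spirit of Feldman (2016). Take three constant predictors whose convex hull contains the unit disk in $\mathbb R^2$, and fix $n2^n$ points on the unit circle. The label $y$ is the empty set with probability $1/4$. Otherwise it is the convex hull of the origin and a uniformly random subset of these points. Let $L(y,u)=\mathbf 1\{u\notin y\}$.

Assumptions 1–3 hold with $B=1$ and fixed $K$. The oracle risk is $1/4$, and each of the fixed points has risk $5/8$. With probability at least $1-e^{-n}$, one of these points belongs to every nonempty observed label. It then minimizes $\mathrm{CV}$ exactly and has risk ratio $5/2$.

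## 5 Summary

One correction step gives cross-validated averaging an optimality theory for quasi-convex losses. The threshold is exact for a bounded number of folds, and the finite-sample rate is minimax for bounded losses.

The guarantee concerns the corrected weights, and its assumptions are not nested with those of LGZ, who allow other true losses when their surrogate condition holds. For a nonconvex loss, finding the pilot can be computationally hard. We have not determined whether the factor $K$ can be removed when the number of folds grows.

## Appendix A Proofs

We use Bernstein's inequality in the following form. If $Z$ is a sum of independent $[0,1]$-valued variables and $\mathbb EZ=\mu$, then
$$\mathbb P\{Z>\mu+\sqrt{2\mu t}+t\}\le e^{-t}.\tag{4}$$

### A.1 Cores

Let $\Theta\subset\mathbb R^d$ be nonempty, compact and convex. Let $Q_1,\dots,Q_N$ be convex subsets of $\Theta$, possibly empty, and compact if the first core rule is used. Put $Q_I=\bigcap_{i\in I}Q_i$, with $Q_\emptyset=\Theta$.

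Call $I$ *feasible* if $Q_I\ne\emptyset$, and then write $A_I=\mathsf A(Q_I)$. The sets $A_I$ are the *cores of the family*. Put $D=3d+1$.

**Lemma 1.** *Both rules are well defined and have the following properties.*

*(a) If $\mathsf A(Q)\subset Q'\subset Q$, then $\mathsf A(Q')=\mathsf A(Q)$.*

*(b) Every feasible $I$ has a basis: a subset $I_0$ with $|I_0|\le D$ and $A_{I_0}=A_I$.*

*Proof.* For the first rule, existence, uniqueness and (a) are immediate. For (b), let $A_I=\{\theta\}$. The convex set $G=\{z:\|z\|<\|\theta\|\}$ misses $Q_I$. By Helly's theorem, some at most $d+1$ of the sets $G$ and $Q_i$, $i\in I$, have empty intersection. They include $G$, and the others give a basis.

For the second rule, let $F$ be an affine space of positive dimension, and write $\mathbb B_F(c,r)$ for its open balls. For any convex $Q$, the set
$$M(Q)=\{(c,r)\in F\times(0,\infty):\mathbb B_F(c,r)\subset Q\}$$
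is convex. It is closed in $F\times(0,\infty)$, since each point of a limiting open ball eventually lies in the approximating balls. If $Q$ is bounded with affine hull $F$, then $M(Q)$ is nonempty and bounded. The largest radius is therefore attained on a compact convex set of centers, which has a unique point of smallest norm. Part (a) follows because $\mathsf A(Q)$, $Q'$ and $Q$ have the same affine hull.

For (b), we may assume $|I|>D$. We use the theorem of Katchalski (1971): if every subfamily of at most $2d$ members of a finite family of convex sets in $\mathbb R^d$ has an intersection of dimension at least $j$, then so does the whole family. Hence some $I_1\subset I$ with $|I_1|\le2d$ has $Q_{I_1}$ with the same affine hull $F$ as $Q_I$. If $F$ is a point, $I_1$ is a basis.

Otherwise, write $A_I=\mathbb B_F(c^*,r^*)$. The subset
$$G=\{(c,r):r>r^*\}\cup\{(c,r^*):\|c\|<\|c^*\|\}$$
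of $F\times\mathbb R$ is convex and misses the nonempty set $\bigcap_{i\in I}M(Q_i)$. Helly's theorem gives $I_2\subset I$ with $|I_2|\le d+1$ such that $G$ misses $\bigcap_{i\in I_2}M(Q_i)$. Then $I_1\cup I_2$ is a basis. ∎

### A.2 Counting and Packing Cores

For a core $A$, let $E(A)=\{i:A\not\subset Q_i\}$. A *$p$-sample* of an index set keeps each index independently with probability $p$. Part (a) below is the argument of Clarkson and Shor (1989), and part (b) is the sampling lemma of Gärtner and Welzl (2001).

**Lemma 2.**

*(a) For $v\ge0$, at most $\{e(1+v/D)\}^D$ cores have $|E(A)|\le v$.*

*(b) If $I$ is feasible and $T$ is a $p$-sample of $I$, then $\mathbb E|E(A_T)\cap I|\le D/p$.*

*Proof.* (a) Let $T$ be a $p$-sample of all indices, with $p=D/(D+v)$. Consider a core $A$ with basis $I_0$ and $|E(A)|\le v$. If $T$ contains $I_0$ and avoids $E(A)$, then $T$ is feasible and $A_T=A$ by Lemma 1(a). This event has probability at least
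$$p^D(1-p)^v\ge\{e(1+v/D)\}^{-D}.$$
These events are disjoint for distinct cores.

(b) If $i\in T$ lies outside a basis of $T$, Lemma 1(a) gives $A_{T\setminus\{i\}}=A_T\subset Q_i$. So at most $D$ indices $i\in T$ satisfy $A_{T\setminus\{i\}}\not\subset Q_i$. The event $i\in T$ is independent of $T\setminus\{i\}$, and therefore
$$D\ge p\sum_{i\in I}\mathbb P(A_{T\setminus\{i\}}\not\subset Q_i)\ge p\sum_{i\in I}\mathbb P(A_T\not\subset Q_i).$$
The last step holds because $A_T\not\subset Q_i$ implies $i\notin T$. ∎

Let $v_0$ be the minimum of $|E(A)|$ over all cores. It equals the smallest number of sets missed by a point of $\Theta$. Indeed, cores are nonempty, and the core of the sets containing a given point is contained in each of them. Define
$$\mathcal V_s=\{A\text{ a core}:|E(A)|\le v_0+s\},\qquad H(A,A')=|E(A)\triangle E(A')|.$$

The next lemma is the main step. Counting a packing through a random subsample goes back to Dudley (1978). Here near-optimality takes the place of a bound on the VC dimension.

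**Lemma 3.** *Let $r\ge s\ge D$ and $v=v_0+s$. If $\mathcal P\subset\mathcal V_s$ has pairwise $H$-distances greater than $18r$, then*
$$|\mathcal P|\le2\{e(1+4v/r)\}^D .$$

*Proof.* Let $T$ be a $p$-sample of all indices, with $p=D/r$. For $A\in\mathcal P$, put $A'=A_{T\setminus E(A)}$. Apply Lemma 2(b) to the feasible set $E(A)^c$ and use Markov's inequality twice. With probability at least $1/2$,
$$|T\cap E(A)|\le4pv,\qquad |E(A')\setminus E(A)|\le4r.\tag{5}$$
Fix a realization of $T$ for which (5) holds for at least half of $\mathcal P$. Since $|E(A')|\ge v_0$, each of these members satisfies
$$H(A,A')=2|E(A')\setminus E(A)|+|E(A)|-|E(A')|\le8r+s\le9r.$$
The map $A\mapsto A'$ is therefore injective on them.

Each $A'$ is a core of the subfamily $(Q_i)_{i\in T}$, and $E(A')\cap T\subset E(A)\cap T$. By Lemma 2(a) for that subfamily, there are at most $\{e(1+4pv/D)\}^D$ such cores. ∎

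**Lemma 4.** *Let $N=2m$, let $\sigma_1,\dots,\sigma_m$ be independent uniform signs, and put*
$$X_A=\sum_{i=1}^m\sigma_i\big[\mathbf 1\{m+i\in E(A)\}-\mathbf 1\{i\in E(A)\}\big].$$
*For $t\ge D$, with probability at least $1-e^{-t}$, every core satisfies*
$$|X_A|\le\tfrac13\{|E(A)|-v_0\}+C(\sqrt{v_0t}+t).$$

*Proof.* Fix $s\ge D$ and put $v=v_0+s$. The squared coefficients of $X_A-X_{A'}$ sum to at most $2H(A,A')$, so the increments are sub-Gaussian for the distance $\sqrt H$. In this distance $\mathcal V_s$ has diameter at most $\sqrt{2v}$. By Lemmas 2(a) and 3, its covering numbers satisfy
$$\mathcal N(u)\le\{e(1+v/D)\}^D\quad(u>0),\qquad \mathcal N(u)\le2\{e(1+72v/u^2)\}^D\quad(u\ge\sqrt{18s}).$$

Dudley's inequality in tail form (Vershynin, 2018, Theorem 8.1.6) gives, with probability at least $1-2e^{-x}$,
$$\max_{A,A'\in\mathcal V_s}|X_A-X_{A'}|\le C\int_0^{\sqrt{2v}}\sqrt{\log\mathcal N(u)}\,du+C\sqrt{vx}.$$
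Split the integral at $\sqrt{18s}$, and apply Hoeffding's inequality to one member of $\mathcal V_s$. With probability at least $1-4e^{-x}$,
$$\max_{\mathcal V_s}|X_A|\le C\Big[\sqrt{sD\log\{e(1+v/D)\}}+\sqrt{vD}+\sqrt{vx}\Big].$$
Since $v\ge D$, we have $D\log\{e(1+v/D)\}\le2\sqrt{vD}$. For $x\ge D$, the arithmetic–geometric mean inequality then bounds the right side by
$$s/12+C\sqrt{(v_0+s)x}\le s/8+C(\sqrt{v_0x}+x).$$

Apply this for every integer $l\ge0$, with
$$s_0=\sqrt{v_0t}+t,\qquad s_l=2^ls_0,\qquad x_l=t+l+2.$$
The failure probabilities sum to less than $e^{-t}$. Outside these events,
$$\max_{\mathcal V_{s_l}}|X_A|\le s_l/8+C(l+3)s_0\le s_l/6+Cs_0\quad\text{for all }l.$$
For a given core, take the least $l$ with $A\in\mathcal V_{s_l}$. Then $s_l\le s_0+2\{|E(A)|-v_0\}$, which proves the lemma. ∎

### A.3 Random Convex Sets

**Proposition 1.** *Let $Q,Q_1,\dots,Q_m$ be i.i.d. random convex subsets of $\Theta$. Put $\rho(A)=\mathbb P(A\not\subset Q)$ and $\rho^*=\inf_{\theta\in\Theta}\mathbb P(\theta\notin Q)$. For $t\ge D$, with probability at least $1-4e^{-t}$, every feasible $I\subset\{1,\dots,m\}$ satisfies*
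$$\rho(A_I)\le2\,\frac{m-|I|}m-\rho^*+C\Big(\sqrt{\frac{\rho^*t}m}+\frac tm\Big).\tag{6}$$

*Proof.* Add independent copies $Q_{m+1},\dots,Q_{2m}$. Let $\nu(A)$ and $\nu'(A)$ count the sets not containing $A$ in the first and second halves. Let $v_0$ be the minimum count for the whole family, and $v_1$ the minimum count for the first half. Put $r=\sqrt{m\rho^*t}+t$.

Apply (4) to a point missed with probability at most $\rho^*+1/m$. With probability at least $1-e^{-t}$, we get $v_0\le C(m\rho^*+t)$, and so $\sqrt{v_0t}+t\le Cr$.

Swapping any of the pairs $(Q_i,Q_{m+i})$ preserves the joint law, the set of cores, $v_0$ and $\nu+\nu'$. Under independent random swaps, $\nu'-\nu$ becomes the process of Lemma 4. Thus, with probability at least $1-2e^{-t}$, every core of the whole family satisfies
$$|\nu'(A)-\nu(A)|\le\tfrac13\{\nu(A)+\nu'(A)-v_0\}+Cr.\tag{7}$$
For a core $A^*$ attaining $v_0$, this gives $v_1\le\nu(A^*)\le v_0/2+Cr$. Rearranging (7) for an arbitrary core now yields
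$$\nu'(A)\le2\nu(A)-v_0/2+Cr\le2\nu(A)-v_1+C_1r\tag{8}$$
for an absolute constant $C_1$.

Let $\mathcal B$ be the event that some core of the first half satisfies
$$m\rho(A)>2\nu(A)-v_1+C_1r+1 .$$
On $\mathcal B$, select such a core using only the first half. Conditionally, $\nu'(A)$ is binomial with mean $m\rho(A)$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). So (8) fails with conditional probability at least $1/2$, and $\mathbb P(\mathcal B)\le4e^{-t}$.

Outside $\mathcal B$, a first-half core attaining $v_1$ gives $m\rho^*\le v_1+C_1r+1$. Substituting this lower bound on $v_1$, every first-half core satisfies
$$m\rho(A)\le2\nu(A)-m\rho^*+2C_1r+2.$$
Finally, $\nu(A_I)\le m-|I|$ and $r\ge1$. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

Condition on $\mathcal T_k$. Put $\Theta=\Gamma_k\mathcal W$ and
$$Q_i=\{\Gamma_k\mathbf w:\mathbf w\in\mathcal W,\ \ell_i(\mathbf w)\le BU_i\},\qquad i\in S_k.$$
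These sets are i.i.d., and they are convex by Assumption 1. For fixed $\mathbf w$,
$$\mathbb P(\Gamma_k\mathbf w\notin Q_i\mid\mathcal T_k)=R_k^B(\mathbf w)/B.$$
Hence $\rho^*=\xi_k^B/B$ and $R_k^B(\widehat{\mathbf w}_k)\le B\rho(A_{I_k})$.

Set
$$t=D+\log(6/\delta),\qquad g=\sqrt{\rho^*t/m}+t/m,\qquad a=\widehat R_k^B(\widetilde{\mathbf w})/B-\rho^*.$$
Given the data and the pilot, $m-|I_k|$ is a sum of independent Bernoulli variables with total mean $m(\rho^*+a)$. By (4), with probability at least $1-e^{-t}$,
$$\frac{m-|I_k|}m\le\rho^*+a+\sqrt{\frac{2(\rho^*+a)t}m}+\frac tm\le\rho^*+a+\frac{a_+}2+Cg.$$
Proposition 1 holds simultaneously for all feasible index sets, so it applies to $I_k$. With probability at least $1-5e^{-t}$,
$$0\le R_k^B(\widehat{\mathbf w}_k)/B-\rho^*\le2a+a_++Cg.$$
If $a\ge0$, the right side is $3a+Cg$. If $a<0$, the display forces $-a\le Cg/2$, so the right side is at most $3a+3Cg/2$. Multiplying by $B$ proves (2), since $t\le C\{d+\log(1/\delta)\}$.

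For (3), choose $\mathbf w^\circ$, depending only on $\mathcal T_k$, with $R_k^B(\mathbf w^\circ)\le\xi_k^B+B/m$. Then $\widehat R_k^B(\widetilde{\mathbf w})\le\widehat R_k^B(\mathbf w^\circ)+B/m$. By (4), $a\le Cg$ outside a further event of probability $e^{-t}$. This proves Theorem 2. ∎

For Corollary 1, apply Proposition 1 to each of the $\binom Js$ faces, with $t=3s+1+\log\{6\binom Js/\delta\}$. Let $\rho_F$ be the infimum for a face $F$, and put $\rho^*=\min_F\rho_F$. Then
$$-\rho_F+C\sqrt{\rho_Ft/m}\le-\rho^*+C\sqrt{\rho^*t/m}+C^2t/(4m).$$
So (6) holds on all faces at once with this $\rho^*$. The rest of the proof above, and the proof of Theorem 1 below, are unchanged. ∎

### A.5 Proof of Theorem 1

Since $R_L\ge\xi_n$, Assumptions 2 and 3 give
$$\max_k\sup_{\mathbf w}|R_k^B(\mathbf w)/R_L(\mathbf w)-1|=o_p(1).\tag{9}$$
In particular, $\xi_k^B=\{1+o_p(1)\}\xi_n$ uniformly in $k$.

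*The pilot.* Choose nonrandom $\mathbf w_n$ with $R_L(\mathbf w_n)=\{1+o(1)\}\xi_n$. Choose $a_n\to0$ slowly enough that the $\mathcal T_k$-measurable events
$$G_k=\Big\{\sup_{\mathcal W}|R_k/R_L-1|\le a_n,\ \ \sup_{\mathcal W}(R_k-R_k^B)\le a_n\xi_n\Big\}$$
satisfy $\mathbb P(\bigcap_kG_k)\to1$. Split each loss into its truncation at $B$ and the remainder. The truncated part has conditional variance at most $BR_k(\mathbf w_n)$, so
$$\mathbb E\big[\mathbf 1_{G_k}|\widehat R_k(\mathbf w_n)-R_k(\mathbf w_n)|\big]\le\sqrt{B(1+a_n)R_L(\mathbf w_n)/m}+2a_n\xi_n=o(\xi_n).$$
Averaging over $k$ and applying Markov's inequality gives $\mathrm{CV}(\mathbf w_n)=\{1+o_p(1)\}\xi_n$. Hence $\mathrm{CV}(\widetilde{\mathbf w})\le\{1+o_p(1)\}\xi_n$.

*The correction.* Let $Z_k$ be the least $z\ge1$ for which (2) holds with $\epsilon=zBd/m$. Theorem 2 gives $\mathbb P(Z_k>1+x)\le e^{-x}$, so $K^{-1}\sum_kZ_k=O_p(1)$.

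Average (2) over $k$. By Jensen's inequality, (9) and $Bd/m=o(\xi_n)$, the averaged remainder is $o_p(\xi_n)$. Therefore
$$\frac1K\sum_kR_k^B(\widehat{\mathbf w}_k)\le3\,\mathrm{CV}(\widetilde{\mathbf w})-\frac2K\sum_k\xi_k^B+o_p(\xi_n)\le\{1+o_p(1)\}\xi_n .$$
By (9), the nonnegative numbers $R_L(\widehat{\mathbf w}_k)/\xi_n-1$ have average $o_p(1)$. Markov's inequality over $\kappa$ proves the claim for a random fold. Jensen's inequality proves it for the averaged weights when the loss is convex.

For the last assertion with $q<\infty$, use $(\ell-B)_+\le\ell^q/B^{q-1}$ and $B^{1-q}=Bd/m=(d/m)^{1-1/q}$. For $q=\infty$ there is no truncation error. ∎

### A.6 Proof of Theorem 3

(a) Take inputs $\{0,1,\dots,d\}$ and candidates indexed by $j=0,\dots,d$, with
$$\widehat h_j(0)=1,\qquad \widehat h_j(i)=\mathbf 1\{i=j\}-\frac1{2d}\quad(1\le i\le d).$$
Then $\widehat h_{\mathbf w}(i)=w_i-1/(2d)$, so weights with $w_i\in\{0,1/d\}$ for $i\ge1$ realize every sign pattern.

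Give input $0$ mass $1-p$ and label $1$, and give every other input mass $p/d$. Put
$$b=p^{-1/q},\qquad \tau=\tfrac14\min\{1,\sqrt{d/(np)}\}.$$
For $\sigma\in\{\pm1\}^d$, let the label at $i\ge1$ be $b\sigma_i$ with probability $(1+\tau)/2$, and $-b\sigma_i$ otherwise. For every weight the loss has $L_q$ norm at most $bp^{1/q}=1$. Since $bp=\xi$, the oracle risk is $\xi(1-\tau)/2\in[3\xi/8,\xi/2]$.

If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the sample laws is
$$\frac{np}d\,\tau\log\frac{1+\tau}{1-\tau}\le\frac{3np\tau^2}d\le\frac3{16}.$$
By Pinsker's inequality, their total variation distance is below $1/2$.

Draw $\sigma$ uniformly, and let $F$ be the fraction of $i\ge1$ with $\sigma_i\widehat h_{\widehat{\mathbf w}}(i)\le0$. The two-point testing bound gives $\mathbb EF\ge1/4$, so $\mathbb P(F\ge1/8)\ge1/7$. The last bound then holds for some fixed $\sigma$. The excess risk is at least $\xi\tau F$, which proves the first claim.

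For the second claim, take $b=\tau=1$ and $p=\min\{1,d/(2n)\}$. Each input $i\ge1$ is unobserved with probability at least $1/2$. It is then misclassified with probability at least $1/2$ under the uniform prior. So the expected risk is at least $p/4$ for some $\sigma$.

(b) Let $L(y,u)=\mathbf 1\{0\le u<1\}$. On inputs $\{1,\dots,N\}$, take $\widehat h_1(x)=N-x$ and $\widehat h_2(x)=1-x$. A weight incurs loss at exactly one input, namely $\lfloor(N-1)w_1\rfloor+1$, and every input occurs in this way.

Let $P_j$ put mass $1/(2N-1)$ on $j$ and twice that mass on each other input. The oracle risk is $1/(2N-1)$, and the risk ratio is $2$ unless the rule selects $j$.

The Kullback–Leibler divergence of $P_j$ from the uniform law is at most their chi-square divergence, which equals $(N-1)/(2N-1)^2\le1/(4N)$. Take $N\ge16$ and $n=\lfloor N\log N\rfloor$. By Fano's inequality, the average probability of selecting $j$ is at most
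$$\frac{n/(4N)+\log2}{\log N}\le\frac12 .$$
Meanwhile $n\xi_n\sim\frac12\log N\to\infty$. ∎
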